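\documentclass[10pt]{article}
\usepackage[a4paper,left=30mm,right=30mm,top=30mm,bottom=30mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amsthm,amssymb}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cU}{\mathcal U}
\newcommand{\cB}{\mathcal B}
\newcommand{\Ia}{I_{\mathrm a}}

\title{Damping thresholds for asynchronous coarse-space correction\\ with and without snapshots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The asynchronous multiplicative coarse-space correction of Gbikpi-Benissan and Magoul\`es builds its coarse right-hand side from a non-blocking snapshot of the iterate. We determine what this snapshot gains in the worst case over schedules with bounded delays. We consider restricted additive Schwarz iterations with subdomains of fixed size and any fixed under-relaxation factor $\omega<1$. For Poisson's problem on a $d$-dimensional cube split into $p$ cubes, the largest safe damping factor is of order $p^{-2/d}$ without a snapshot, for both the piecewise constant and the multilinear coarse space. With a snapshot, it is of order $p^{-1/d}$ for the first space and of order $1$ for the second. The best worst-case iteration counts are the reciprocals of these orders, up to a logarithm. In particular, with piecewise constants and large $p$, delays of one step can make the undamped method diverge despite exact snapshots. The convergence bounds rest on a dimension-free maximal regularity estimate for such asynchronous iterations, which we prove for symmetric diagonally dominant M-matrices whose nonzero entries have comparable size.
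\end{abstract}

\section{Introduction}

Let a sparse linear system
\[
Ax=b,\qquad A\in\mathbb R^{n\times n},
\]
be solved by a Schwarz iteration on $p$ processes. A coarse-space correction replaces the current iterate $x$ by
\[
x+\theta N(b-Ax),\qquad N=\widetilde P\widetilde A^{-1}\widetilde R,
\]
where $\widetilde A$ is the coarse matrix, $\widetilde R$ and $\widetilde P$ are transfer operators, and $\theta>0$ is a damping factor. In an asynchronous iteration \cite{CM,Baudet,FSS}, the processes do not agree on a current iterate. One must therefore decide which vector stands for $b-Ax$.

Additive asynchronous corrections were developed in \cite{Glusa,WC}, and the multiplicative version is due to Gbikpi-Benissan and Magoul\`es \cite{GM}. The latter authors compare two implementations. In the first, each process contributes the rows of the residual that it owns, evaluated with whatever neighboring values it holds. In the second, the processes first agree on one global vector through a non-blocking \emph{snapshot}. In their experiments on Poisson's problem with a piecewise constant coarse space, the first implementation needed damping on 25 cores and deteriorated on more, whereas the second ran with $\theta=1$ on 1600 cores. For a centralized coarse problem with snapshots, they prove convergence for sufficiently small $\theta$, and they expect $\theta=1$ to work in practice.

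We ask how the largest safe $\theta$ depends on $p$, with and without the snapshot. Fix the size of the subdomains, a bound on the delays, and a relaxation factor $\omega\in(0,1)$ for the local solves. For Poisson's problem on a $d$-dimensional cube split into $p$ cubes, the answer is the following order $\theta_*$, up to constant factors (Theorem~\ref{th:table}).
\begin{equation}\label{eq:table}
\begin{array}{l|cc}
\theta_* & \text{piecewise constant coarse space} & \text{multilinear coarse space}\\ \hline
\text{without snapshots} & p^{-2/d} & p^{-2/d}\\
\text{with snapshots} & p^{-1/d} & 1
\end{array}
\end{equation}
With the best choice of $\theta$, the worst-case iteration count is of order $1/\theta_*$, up to a factor $\log(2/\theta_*)$. Without snapshots, this is the familiar order of a one-level method. With snapshots and piecewise constants, exactly half of the exponent is recovered, and no fixed $\theta$ is safe for all $p$. This last divergence also occurs for $\omega=1$ (Theorem~\ref{th:agg}). To our knowledge, neither these thresholds nor this divergence were known.

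The closest quantitative theory is that of Tai and Tseng \cite{TT}, who obtain mesh-independent rates for asynchronous space decomposition with bounded delays. There, all corrections are multiplied by a step size that is small in terms of the delay bound, and a coarse correction is a single update of the whole iterate. The rates in \cite{ADG,CarsonMa} concern one-level methods with randomly chosen updates. Here the schedule is adversarial, $\omega$ is unrelated to the delay bound, and each process adds its part of a coarse solution at its own times, possibly more often than its neighbors. The corrections actually applied thus have jumps between subdomains, and the main difficulty is to show that the asynchronous local solves remove them.

We follow Hackbusch's separation into a smoothing property and an approximation property \cite{Hack}. The role of the former is played by Theorem~\ref{th:mr}: perturbations of the one-level iteration control its residuals and increments in $\ell^2$, with a constant that does not depend on the condition number. For powers of a fixed operator, such an estimate is known as discrete maximal regularity \cite{Blunck}. Our energy identity is a discrete form of the duality argument of Pierre and Schmitt \cite{PS}. Delays make the resulting quadratic form indefinite, and Lemmas~\ref{lem:dom} to~\ref{lem:sign} overcome this. The stabilizing role of under-relaxation under bounded delays is classical \cite{TBT}.

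Section~\ref{sec:bg} defines the iterative model. Section~\ref{sec:theo} contains the results that hold for general matrices, and Section~\ref{sec:poisson} derives \eqref{eq:table}. Section~\ref{sec:impl} draws two consequences for implementations, and Section~\ref{sec:concl} lists the limits of the analysis.

\section{Computational background}\label{sec:bg}

\subsection{Schwarz iterations}

Regard $\Omega=\{1,\dots,n\}$ as a graph, in which $i\ne j$ are adjacent when $a_{ij}\neq0$. Each unknown $i$ is owned by one process $s(i)\in\{1,\dots,p\}$, with $p\ge2$. Process $s$ works on a subdomain $\Omega^{(s)}$ that contains the unknowns it owns. We assume the following.
\begin{itemize}
\item[(A1)] $A$ is a symmetric, irreducible, nonsingular M-matrix with nonnegative row sums. It is scaled so that $a_{ii}\le1/2$, and $|a_{ij}|\ge a_0>0$ for adjacent $i,j$.
\item[(A2)] Each $\Omega^{(s)}$ is connected, has at most $n_0$ elements, and contains a \emph{private} unknown, that is, one that lies in no other subdomain.
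\end{itemize}
Let $R^{(s)}$ be the restriction to $\Omega^{(s)}$, and let the diagonal $0$--$1$ matrix $W^{(s)}$ select the owned unknowns. The restricted additive Schwarz method \cite{CS} and its relaxed version are given by
\[
M=\sum_{s}{R^{(s)}}\tr W^{(s)}\bigl(R^{(s)}A{R^{(s)}}\tr\bigr)^{-1}R^{(s)},\qquad T=I-MA,\qquad T_\omega=I-\omega MA .
\]
Note that $T_{ij}=0$ for $j\in\Omega^{(s(i))}$.

\subsection{Asynchronous coarse-space correction}

A \emph{schedule} specifies, for each $k\in\mathbb Z$, a set $S_k$ of updating processes, switches $\beta_s(k)\in\{0,1\}$, and integer time stamps $\delta_{s,r}(k)$, $\delta_{s,0}(k)$, $\delta'_{s,r}(k)$. With $s=s(i)$, the method reads
\begin{equation}\label{eq:model}
\left\{\begin{aligned}
\tau_i^k&=b_i-\sum_j a_{ij}\,x_j^{\delta'_{s,s(j)}(k)},\\
\chi_i^k&=x_i^k+\theta\beta_s(k)\bigl(N\tau^{\delta_{s,0}(k)}\bigr)_i,\\
x_i^{k+1}&=\begin{cases}(1-\omega)\chi_i^k+\omega\Bigl(\sum_jT_{ij}\,\chi_j^{\delta_{s,s(j)}(k)}+(Mb)_i\Bigr),&s\in S_k,\\ x_i^k,&s\notin S_k.\end{cases}
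\end{aligned}\right.
\end{equation}
The last line applies for $k\ge0$, and $x^k=x^0$ for $k<0$. The index $k$ counts ticks of a clock, during each of which many processes may update. We fix an integer $D\ge1$ and assume:
\begin{itemize}
\item[(A3)] All time stamps at step $k$ lie in $[k-D,k]$. For each $s$, any $D$ consecutive steps include a step $k$ with $s\in S_k$ and $\beta_s(k)=1$.
\end{itemize}

We speak of a \emph{snapshot schedule} if $\delta'_{s,r}(k)$ does not depend on $s$. Then $\tau^k=b-A\bar x^k$ for one vector $\bar x^k$, whose blocks may date from different steps. The method \emph{with snapshots} admits these schedules only, and the method \emph{without snapshots} admits all schedules satisfying (A3). They correspond to the implementations ISYNC($x,\tau$) and ISYNC($\tau$) of \cite{GM}. Snapshot schedules with $\beta\equiv1$ are instances of the centralized model of \cite{GM}, and the switches $\beta$ allow a bound $\zeta$ on the number of uses of each coarse solution.

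We write $x^*=A^{-1}b$ and $e^k=x^k-x^*$. The method \emph{fails} for a schedule if some initial guess gives $\limsup_k\|e^k\|\ge\|e^0\|>0$.

\section{Theoretical results}\label{sec:theo}

\subsection{Preliminaries}

Throughout this section, (A1)--(A3) hold and $0<\omega<1$. The letters $c,C$ denote positive constants that depend only on $a_0,n_0,\omega,D$ and may change from line to line. Any further dependence is shown by a subscript. Norms are Euclidean, $\|u\|_A^2=\langle Au,u\rangle$, and inequalities between vectors or matrices are entrywise. The eigenvalues of $A$ satisfy $0<\lambda_1\le\dots\le\lambda_n\le1$, and the degrees of the graph are at most $1/(2a_0)$.

\paragraph{A random walk.}
The matrix $Q=I-A$ is symmetric and substochastic. Let $(Y_l)$ be the Markov chain with transition matrix $Q$, killed with the missing probability, and start it at $i$. Then $T_{ij}$ is the probability that it first leaves $\Omega^{(s(i))}$ at $j$, and $M_{ij}$ is the expected number of visits to $j$ before it leaves. A subdomain can be left from any of its points along at most $n_0$ edges, so the time spent in it exceeds $l$ with probability at most $C\exp(-cl)$. Hence $0\le M_{ij}\le C$ and $M_{ii}\ge1$, and all nonzero entries of $T$ are at least $c$.

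If $w\ge0$ and $(A+\lambda I)w\ge0$ with $0\le\lambda\le1/2$, then $w_i\ge a_0w_j$ for adjacent $i,j$. Such a vector therefore satisfies
\begin{equation}\label{eq:harnack}
Mw\le Cw .
\end{equation}

\paragraph{Space-time operators.}
We view a sequence of vectors as a function $u(i,k)=u_i^k$ and write $\ell^2=\ell^2(\Omega\times\mathbb Z)$. Matrices act on each $u^k$ separately. Put $(\partial u)^k=u^k-u^{k-1}$ and $(\Sigma u)^k=u^k+u^{k-1}$. For a symmetric matrix $G$ and $u\in\ell^2$, telescoping gives
\begin{equation}\label{eq:tel}
\langle G\Sigma u,\partial u\rangle=0 .
\end{equation}
A kernel on $\Omega\times\mathbb Z$ is \emph{local} if its entries are bounded by $C$ and vanish between points more than $C$ apart in the graph or in time. A local kernel has norm at most $C$ on $\ell^2$.

Call $z=(i,k+1)$ \emph{active} if $s(i)\in S_k$, and let $\Ia$ be multiplication by the indicator of the active points. Define a local substochastic kernel $\cP$ by $\cP(z,(i,k))=1$ if $z$ is not active, and otherwise by
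\[
\cP(z,(i,k))=1-\omega,\qquad \cP\bigl(z,(j,\delta_{s(i),s(j)}(k))\bigr)=\omega T_{ij}\quad(j\ne i).
\]
All other entries are zero, and all nonzero entries are at least $c$. The equation $u=\cP u+f$ is the one-level error recursion with perturbation $f$.

The Markov chain $(Z_m)$ with kernel $\cP$ runs backward in time, by $1$ to $D+1$ units per transition. We realize it along the path of $Y$. At each active point an independent coin is tossed, and with probability $\omega$ the chain \emph{jumps}: $Y$ is run until it leaves the subdomain of the owner of the current site. The site of $Z_m$ is then $Y_{l_m}$, where $l_m$ counts the steps of $Y$ used so far. By (A3), any $D$ consecutive transitions include a coin toss.

For a fixed matrix $A$, the lifetime of $Z$ has an exponential tail, and $\cP^m$ has $O(m)$ nonzero entries in each row and column. Thus $(I-\cP)^{-1}=\sum_m\cP^m$ converges on $\ell^2$, though not uniformly in $A$.

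\paragraph{A balance identity.}
Write $k_z$ for the time of a point $z$. Define nonnegative local operators by
\[
(\cF\phi)^k_j=\sum_{z:\,k_z>k}\ \sum_{l\le k}\phi(z)\,\cP(z,(j,l)),\qquad \cU\phi=\omega M\tr\Ia\phi .
\]
The difference $(\cF\phi)^{k-1}-(\cF\phi)^k$ is the contribution of the transitions that start at time $k$, minus that of the transitions that end at time $k$. The first equals $\phi^k-\omega(I-T)\tr(\Ia\phi)^k$, and the second equals $(\cP\tr\phi)^k$. Since $(I-T)\tr=AM\tr$, we obtain
\begin{equation}\label{eq:bal}
I-\cP\tr=A\,\cU-\partial\cF .
\end{equation}

Finally, let $\cB(\phi)=\langle\Sigma\cF\phi,\cU\phi\rangle$. For nonnegative $\mu,\sigma\in\ell^2$,
\begin{equation}\label{eq:coer}
\mu\le\cP\tr\mu+\sigma\quad\Longrightarrow\quad\|\mu\|^2\le C\,\cB(\mu)+C\|\sigma\|^2 .
\end{equation}
Indeed, $(\cF\mu)^{k-1}\ge(1-\omega)\mu^k$ and $M_{ii}\ge1$ give $\cB(\mu)\ge\omega(1-\omega)\|\Ia\mu\|^2$. Moreover, $(\cP\tr(I-\Ia))^D=0$ by (A3). Iterating $\mu\le\cP\tr(I-\Ia)\mu+\cP\tr\Ia\mu+\sigma$ therefore gives $\|\mu\|\le C\|\Ia\mu\|+C\|\sigma\|$.

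\subsection{One-level estimate}

We need an analogue of \eqref{eq:coer} for functions that change sign. The idea is that nearby values of opposite signs cancel under $\cP\tr$, and that a function with a small source cannot sustain much cancellation. To quantify the second point, we dominate averaged powers of $\cP$ by operators that do not depend on the schedule.

\begin{lemma}\label{lem:dom}
For each integer $t\ge1$ there are nonnegative kernels $\cQ_t,\cE_t$ with
\[
\frac1t\sum_{m=t}^{2t-1}\cP^m\le\cQ_t+\cE_t,\qquad\|\cQ_t\|\le Ct,\qquad\|\cE_t\|\le C/t .
\]
Moreover, $\|\sum_t\cQ_tA\|+\|\sum_t\cQ_t\partial\|\le C$ whenever $t$ ranges over a finite set of powers of two.
\end{lemma}

\begin{proof}
If $Z$ survives $t$ transitions, it has tossed at least $\lfloor t/D\rfloor$ coins, and each jump uses at least one step of $Y$. With $h=\omega/(2D)$, the binomial tail bound gives
\[
\mathbb P(Z_t\text{ is alive and }l_t<ht)\le C\exp(-ct).
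\]
The exit times have uniform exponential tails, so $\mathbb E\exp(c\,l_{2t})\le C^t$. Also, a given point can be reached in fewer than $2t$ transitions from at most $C_1^t$ points, for a constant $C_1\ge2$. Fix an integer constant $H\ge2(D+1)$ so large that $\mathbb P(l_{2t}>Ht)\le C_1^{-t}$ for all $t$. Define
\[
\cE_t(z,v)=\frac1t\,\mathbb P_z\bigl(Z_m=v\text{ and }l_m\notin[ht,Ht]\text{ for some }m\in[t,2t)\bigr),
\]
\[
(\cQ_tu)^k=\sum_{k'\in\mathbb Z}\Bigl(2-\frac{|k-k'|}{Ht}\Bigr)_{\!+}\ \frac1t\sum_{ht\le l\le Ht}Q^lu^{k'} .
\]
The chain $Z$ visits each point at most once. If it goes from $(i,k)$ to $(j,k')$ in $m<2t$ transitions, then $0\le k-k'\le Ht$ and $Y_{l_m}=j$. A union bound over the values of $l_m$ in $[ht,Ht]$ proves the domination.

The row sums of $\cE_t$ are at most $C\exp(-ct)$. In a column sum, the event $l_m>Ht$ contributes at most $1/t$, by the choice of $H$. The event $l_m<ht$ contributes at most
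\[
\frac{Ht+1}{t}\sum_{l<ht}\sum_i(Q^l)_{ij}\le Ct,
\]
because $Q$ is symmetric and substochastic. Schur's test gives $\|\cE_t\|\le C\sqrt t\exp(-ct)\le C/t$.

Now diagonalize $A$ and take the Fourier transform in $k$. Let $\lambda$ be an eigenvalue, $\xi\in[-\pi,\pi]$ a frequency, and $\varrho=\lambda+|\xi|$. The triangular weight transforms into a multiple of a Fej\'er kernel, so the symbol of $\cQ_t$ is bounded by
\[
Ct\min\{1,(t\xi)^{-2}\}\,(1-\lambda)^{ht}\le Ct\min\{1,(t\varrho)^{-2}\}.
\]
The symbols of $A$ and $\partial$ have modulus at most $\varrho$. The sum of $\min\{t\varrho,(t\varrho)^{-1}\}$ over the powers of two is at most $4$, which completes the proof.
\end{proof}

For $\phi\in\ell^2$, define its source $\sigma$ and its cancellation $\kappa$ by
\begin{equation}\label{eq:kappa}
\sigma=\phi-\cP\tr\phi,\qquad\kappa=\cP\tr|\phi|+|\sigma|-|\phi|\ge0 .
\end{equation}

\begin{lemma}\label{lem:cancel}
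For every $\varepsilon>0$ and $\phi\in\ell^2$, one has $\|\kappa\|\le\varepsilon\|\phi\|+C_\varepsilon\|\sigma\|$.
\end{lemma}

\begin{proof}
Put $\mu=|\phi|$. Both $\kappa$ and $\mu$ are bounded by $\cP\tr\mu+|\sigma|$. Hence $\|\kappa\|\le C\|\mu\|+\|\sigma\|$, and for every $m\ge1$,
\[
\kappa\le(\cP\tr)^m\mu+\sum_{l<m}(\cP\tr)^l|\sigma| .
\]
Take the inner product with $\kappa$ and average over $m\in[t,2t)$. Lemma~\ref{lem:dom} gives
\[
\|\kappa\|^2\le\langle\mu,(\cQ_t+\cE_t)\kappa\rangle+C_t\|\sigma\|\|\kappa\| .
\]
We sum this over $t=1,2,4,\dots,2^{J-1}$. By \eqref{eq:bal}, $\kappa=|\sigma|-A\,\cU\mu+\partial\cF\mu$, so Lemma~\ref{lem:dom} also gives
\[
\Bigl\|\sum_t\cQ_t\kappa\Bigr\|\le C\|\mu\|+C_J\|\sigma\|,\qquad\sum_t\|\cE_t\|\le C,
\]
with $C$ independent of $J$. By Young's inequality, $J\|\kappa\|^2\le C\|\mu\|^2+C_J\|\sigma\|^2$. It remains to take $J\ge C/\varepsilon^2$.
\end{proof}

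\begin{lemma}\label{lem:sign}
For every $\phi\in\ell^2$, one has $\cB(|\phi|)\le\cB(\phi)+C\|\phi\|\|\kappa\|$.
\end{lemma}

\begin{proof}
Write $\cB(\phi)=\sum_{v,v'}B(v,v')\phi(v)\phi(v')$, where $B=(\Sigma\cF)\tr\cU$ is local and nonnegative. Suppose that $B(v,v')\ne0$, with $v'=(i,k)$ and $s=s(i)$. Then $v$ has a transition to some $(j,l)$ with $j\in\Omega^{(s)}$ and $|l-k|\le D+1$. We claim that a common point $w$ can be reached from $v$ and from $v'$ in at most $C$ transitions.

Choose $y\in\Omega\setminus\Omega^{(s)}$ adjacent to $\Omega^{(s)}$. From any point of $\Omega^{(s)}$, there is a path of at most $2n_0$ edges that passes through a private unknown of $\Omega^{(s)}$ and stays in $\Omega^{(s)}$ until it ends at $y$. If $Y$ follows this path, the jumps of $Z$ cut it into pieces. The piece that steps away from the private unknown runs in a subdomain containing that unknown, hence in $\Omega^{(s)}$, and so it ends at $y$. Each jump is possible within $D$ transitions. Thus the site $y$ can be reached from both $v$ and $v'$ in at most $C$ transitions, at times that differ by at most $C$. Since $\omega<1$, the chain can always move from $(y,k')$ to $(y,k'-1)$. This proves the claim.

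By \eqref{eq:kappa}, the positive and negative parts of $\phi$ satisfy $\phi_\pm\ge\cP\tr\phi_\pm-\kappa/2$. Suppose that $\phi(v)>0>\phi(v')$, and let $\bar\kappa$ be the sum of $\kappa$ along the two routes to $w$. Then
\[
\phi_+(w)\ge c|\phi(v)|-\bar\kappa,\qquad\phi_-(w)\ge c|\phi(v')|-\bar\kappa .
\]
One of the left-hand sides is zero, so $|\phi(v)\phi(v')|\le C(|\phi(v)|+|\phi(v')|)\bar\kappa$. The same holds with the signs reversed. Only pairs of opposite signs contribute to $\cB(|\phi|)-\cB(\phi)$, and all points involved lie within a bounded distance of $v$. Summing and using the Cauchy--Schwarz inequality gives the result.
\end{proof}

\begin{theorem}[Maximal regularity]\label{th:mr}
Assume \textup{(A1)--(A3)} and $0<\omega<1$. Then every $u\in\ell^2$ satisfies
\[
\|Au\|+\|\partial u\|\le C\|(I-\cP)u\| ,
\]
where $C$ depends only on $a_0,n_0,\omega$ and $D$.
\end{theorem}

\begin{proof}
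The operator $\partial\tr$ is $-\partial$ composed with a time shift. By duality, it suffices to show that
\[
(I-\cP\tr)\phi=\sigma=Ag_1+\partial g_2,\qquad\|g_1\|,\|g_2\|\le1,
\]
implies $\|\phi\|\le C$. By \eqref{eq:bal}, $\cU\phi-g_1=A^{-1}\partial(\cF\phi+g_2)$. Hence \eqref{eq:tel} gives
\[
\langle\Sigma(\cF\phi+g_2),\,\cU\phi-g_1\rangle=0,
\]
and so $\cB(\phi)\le C(\|\phi\|+1)$. Since $\|\sigma\|\le3$, inequality \eqref{eq:coer} for $|\phi|$ and Lemmas~\ref{lem:sign} and~\ref{lem:cancel} yield
\[
\|\phi\|^2\le C\,\cB(|\phi|)+C\le C\varepsilon\|\phi\|^2+C_\varepsilon\|\phi\|+C .
\]
Choose $\varepsilon$ with $C\varepsilon\le1/2$.
\end{proof}

\subsection{Damped coarse-space correction}

An ideal coarse correction would multiply the error by a factor $1-\vartheta$ wherever it is applied. Accordingly, let $\cP_\vartheta$ be obtained from $\cP$ by multiplying each entry $\cP(z,(j,l))$ with $z$ active by $1-\vartheta\beta_{s(j)}(l)$.

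\begin{lemma}\label{lem:kill}
For $0<\vartheta\le1/2$ and $u\in\ell^2$,
\begin{equation}\label{eq:kill}
\vartheta\|u\|+\|Au\|+\|\partial u\|\le C\|(I-\cP_\vartheta)u\| .
\end{equation}
For any sequence $u$ that vanishes at negative times and any $\bar k$, the same bound holds with all norms restricted to $k\le\bar k$.
\end{lemma}

\begin{proof}
We first show that $\|(I-\cP_\vartheta\tr)^{-1}\|\le C/\vartheta$. This operator is nonnegative, so it suffices to consider $\sigma\ge0$ and $\mu=\cP_\vartheta\tr\mu+\sigma\ge0$. For $0<\lambda\le1/2$, put
\[
\psi=(\cP-\cP_\vartheta)\tr\mu\ge0,\qquad w=(A+\lambda I)^{-1}\Sigma\cF\mu\ge0 .
\]
By \eqref{eq:bal}, $A\,\cU\mu-\partial\cF\mu=\sigma-\psi$. Taking the inner product with $w$ and using \eqref{eq:tel}, we get
\begin{equation}\label{eq:en}
\cB(\mu)=\langle w,\sigma\rangle-\langle w,\psi\rangle+\lambda\langle w,\cU\mu\rangle .
\end{equation}
By \eqref{eq:harnack}, $\langle w,\cU\mu\rangle\le C\langle w,\mu\rangle$.

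Next, $\mu^{k-1}\ge\frac{1-\omega}2\mu^k$. The same inequality holds for $\cF\mu$, and hence for $w$. Indeed, passing from $(\cF\mu)^k$ to $(\cF\mu)^{k-1}$ removes terms that sum to $(\cP\tr\mu)^k\le2\mu^k$, and adds at least $(1-\omega)\mu^k$.

Given $(i,k)$, assumption (A3) provides $l\in[k-D,k-1]$ with $s(i)\in S_l$ and $\beta_{s(i)}(l)=1$. Then
\[
\psi_i^l\ge\vartheta(1-\omega)\mu_i^{l+1}\ge c\vartheta\mu_i^k,\qquad w_i^l\ge cw_i^k .
\]
Each $(i,l)$ is used at most $D$ times, so $\langle w,\psi\rangle\ge c\vartheta\langle w,\mu\rangle$. Taking $\lambda$ to be a small constant multiple of $\vartheta$, we deduce from \eqref{eq:en} that
\[
\cB(\mu)\le\langle w,\sigma\rangle\le C\vartheta^{-1}\|\mu\|\|\sigma\| .
\]
Now \eqref{eq:coer} gives $\|\mu\|\le C\vartheta^{-1}\|\sigma\|$, as required.

This bounds the first term of \eqref{eq:kill}. The other two are bounded by Theorem~\ref{th:mr}, since $\|\cP-\cP_\vartheta\|\le C\vartheta$. For the last assertion, replace $(I-\cP_\vartheta)u$ by zero after time $\bar k$. The corresponding solution lies in $\ell^2$ and agrees with $u$ up to time $\bar k$.
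\end{proof}

\begin{theorem}\label{th:conv}
Assume \textup{(A1)--(A3)} and $0<\omega<1$. There is $\varepsilon>0$, depending only on $a_0,n_0,\omega,D$, with the following property. Let the matrix $N$ and the numbers $\gamma>0$, $\eta\ge0$ satisfy
\begin{equation}\label{eq:ap}
\|(NA-\gamma I)v\|\le\varepsilon\gamma\|v\|+\eta\|Av\|\qquad(v\in\mathbb R^n).
\end{equation}
Suppose that $\theta(\gamma+\eta)\le\varepsilon$, and that either the schedule is a snapshot schedule or $\theta\|N\|\le\varepsilon$. Then
\[
\|e^k\|\le\frac{C}{\gamma\theta}\,(1-c\gamma\theta)^k\,\|e^0\|\qquad(k\ge0).
\]
\end{theorem}

\begin{proof}
Let $\varepsilon\le1/2$ and $\vartheta=\gamma\theta$. The constants below do not depend on $\varepsilon$, which is fixed at the end. With $s=s(i)$,
\[
\chi_i^k-x_i^*=(1-\vartheta\beta_s(k))e_i^k+\beta_s(k)g_i^k,\qquad g_i^k=\theta\bigl(\gamma e^k+N\tau^{\delta_{s,0}(k)}\bigr)_i .
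\]
For $l\in[k-D,k]$, we decompose
\[
\gamma e^k+N\tau^l=\gamma(e^k-e^l)-(NA-\gamma I)e^l+N(\tau^l+Ae^l).
\]
For any schedule, $\|\tau^l+Ae^l\|\le C\sum_{m=l-D+1}^{l}\|(\partial e)^m\|$. For a snapshot schedule, $\tau^l+Ae^l=A(x^l-\bar x^l)$, and $x^l-\bar x^l$ obeys the same bound. In that case we use $\theta\|NA\|\le\theta(2\gamma+\eta)\le2\varepsilon$ in place of $\theta\|N\|\le\varepsilon$. In both cases,
\begin{equation}\label{eq:g}
\|g^k\|\le C\varepsilon\sum_{m=k-2D}^k\bigl(\vartheta\|e^m\|+\|Ae^m\|+\|(\partial e)^m\|\bigr).
\end{equation}

At positive times, \eqref{eq:model} reads $e=\cP_\vartheta e+\Ia\cP(\beta g)$. Put $u^k=(1+\varepsilon\vartheta)^ke^k$ for $k\ge0$ and $u^k=0$ for $k<0$. Let $[u]$ be the left-hand side of \eqref{eq:kill}, restricted to $k\le\bar k$. Conjugation by the weight $(1+\varepsilon\vartheta)^k$ changes $\cP_\vartheta$ and $\partial$ by operators of norm at most $C\varepsilon\vartheta$. The values $e^m=e^0$ with $m\le0$ enter only boundedly many steps. Hence Lemma~\ref{lem:kill} and \eqref{eq:g} give
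\[
[u]\le C\varepsilon[u]+C\|e^0\| .
\]
Fix $\varepsilon$ with $C\varepsilon\le1/2$. Then $\vartheta(1+\varepsilon\vartheta)^{\bar k}\|e^{\bar k}\|\le[u]\le C\|e^0\|$ for every $\bar k\ge0$.
\end{proof}

\begin{remark}
Condition \eqref{eq:ap} always holds with $\eta=\|N-\gamma A^{-1}\|$. It also follows from the usual approximation property $\|(I-NA)v\|^2\le\alpha\|v\|_A^2$, with $\gamma=1$ and $\eta=\alpha/(4\varepsilon)$.
\end{remark}

The next lemma shows that a small damping factor slows the method down even without delays. We call $N$ a \emph{Galerkin} coarse solver if $\widetilde R=\widetilde P\tr$ and $\widetilde A=\widetilde P\tr A\widetilde P$. In that case, $\Pi=NA$ is the $A$-orthogonal projection onto the range $V$ of $\widetilde P$.

\begin{lemma}\label{lem:slow}
Let $N$ be a Galerkin coarse solver, and consider the synchronous schedule $e^{k+1}=T_\omega(I-\theta\Pi)e^k$. For some $e^0$, one has $\|e^k\|>\|e^0\|/2$ for all $0\le k\le c/(\theta+\lambda_1)$.
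\end{lemma}

\begin{proof}
Here $(\cP u)^{k+1}=T_\omega u^k$ and $\rho(T_\omega)<1$. Theorem~\ref{th:mr} and Plancherel's theorem give
\[
\|A(zI-T_\omega)^{-1}\|+|z-1|\,\|(zI-T_\omega)^{-1}\|\le C
\]
for $|z|=1$, and the maximum principle extends this to $|z|\ge1$. An operator $B$ with $|z-1|\,\|(zI-B)^{-1}\|\le C$ for all $|z|>1$ is power bounded \cite{Lyubich,NZ}. The bound depends only on $C$, as one sees by taking direct sums. Thus $\|T_\omega^k\|\le C$.

The case $z=1$ shows that $\|Av\|$ and $\|(I-T_\omega)v\|$ are uniformly equivalent. Hence $\|AT_\omega^kA^{-1}\|\le C$, and $\|T_\omega^k\|_A^2\le\|AT_\omega^kA^{-1}\|\,\|T_\omega^k\|\le C$. Let $X=T_\omega(I-\theta\Pi)$. From $X^k=T_\omega^k-\theta\sum_{l<k}T_\omega^{k-l}\Pi X^l$, we get $\|X^k\|_A\le C$ for $k\le c/\theta$.

The positive eigenvector $w$ of $A$ satisfies $T_\omega w\ge(1-C\lambda_1)w$, by \eqref{eq:harnack}. So $1-\rho(T_\omega)\le C\lambda_1$. Let $e^0$ be a Perron vector of the nonnegative matrix $T_\omega$. Then $\|Ae^0\|\le C\lambda_1\|e^0\|$, whence $\|e^0\|_A\le C\lambda_1^{1/2}\|e^0\|$. For $k\le c/\theta$, it follows that
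\[
\|e^k-e^0\|\le\lambda_1^{-1/2}\sum_{l<k}\|X^l(X-I)e^0\|_A\le Ck(\theta+\lambda_1)\|e^0\| .\qedhere
\]
\end{proof}

\subsection{Coarse right-hand side without a snapshot}

Our divergence proofs use two elementary facts.

\begin{lemma}\label{lem:la}
\textup{(a)} On an orthogonal sum of two finite-dimensional inner product spaces, let
\[
X=\begin{pmatrix}K+B_{11}&B_{12}\\B_{21}&B_{22}\end{pmatrix},
\]
where $K$ is normal and has at most $J$ eigenvalues of modulus at least $\|K\|/2$. Suppose that $B_{11}$, $B_{22}$ and one off-diagonal block have norm at most $C_1$, and that the other off-diagonal block has norm at most $C_1\|K\|$. If $\|K\|$ is large enough in terms of $C_1$ and $J$, then $\rho(X)\ge\|K\|/2$.

\textup{(b)} Suppose that a recurrence $e^{k+1}=\sum_{l=0}^mB_le^{k-l}$, $k\ge0$, has an unbounded solution. Then some solution with $e^{-m}=\dots=e^0\ne0$ is constant or unbounded.
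\end{lemma}

\begin{proof}
(a) Rescale one of the two spaces by $\|K\|^{1/2}$. This makes $X$ similar to $\operatorname{diag}(K,0)+B$ with $\|B\|\le2C_1\|K\|^{1/2}$. Some circle centered at $0$, with radius between $\|K\|/2$ and $\|K\|$, has distance at least $\|K\|/(4J)$ from the spectrum of the normal matrix $\operatorname{diag}(K,0)$. If this distance exceeds $\|B\|$, no eigenvalue of $\operatorname{diag}(K,0)+tB$ meets the circle for $0\le t\le1$. One eigenvalue therefore stays outside it.

(b) If $\sum_lB_l-I$ is singular, there is a nonzero constant solution. Otherwise, consider the differences $e^k-e^{k-1}$ of a solution with constant history. They vanish for $k\le0$, take the arbitrary value $(\sum_lB_l-I)e^0$ at $k=1$, and obey the recurrence afterward. If all solutions with constant history were bounded, the impulse response would thus be bounded. Every solution is a finite sum of shifted impulse responses, so all solutions would be bounded.
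\end{proof}

Write $A=A_0-A_1$, where $A_0$ keeps the entries $a_{ij}$ with $s(i)=s(j)$. The blocks of $A_0$ are principal submatrices of the subdomain matrices, so the spectrum of $A_0$ lies in $[c,1]$.

\begin{theorem}\label{th:nosnap}
Assume \textup{(A1)}, \textup{(A2)} and $0<\omega<1$. Let $N\ne0$ be symmetric positive semidefinite, and suppose that at most $J$ eigenvalues of $NA_0$ are at least $\rho(NA_0)/2$.
\begin{itemize}
\item[\textup{(a)}] If $\theta\|N\|\le c$, the method converges for every schedule satisfying \textup{(A3)}.
\item[\textup{(b)}] If $\theta\|N\|\ge C_J$, the method without snapshots fails for a schedule with $D=1$.
\end{itemize}
\end{theorem}

\begin{proof}
For (a), apply Theorem~\ref{th:conv} with $\gamma=\lambda_1\|N\|$ and $\eta=2\|N\|$.

For (b), let every process correct and update at every step. Take $\delta_{s,r}(k)=\delta'_{s,r}(k)=k-1$ for distinct processes $s,r$, and let all other stamps equal $k$. Put $y^k=-\theta N\tau^k$ and $v^k=\chi^{k-1}-x^*$. Then $y^k=\theta N(A_0e^k-A_1e^{k-1})$, and
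\[
\begin{aligned}
y^{k+1}&=-\theta(1-\omega)NA_0y^k+\theta N\bigl((1-\omega)A_0e^k-A_1e^k+\omega A_0Tv^k\bigr),\\
e^{k+1}&=(1-\omega)(e^k-y^k)+\omega Tv^k,\\
v^{k+1}&=e^k-y^k .
\end{aligned}
\]
Split the state into $y$ and $(e,v)$, and use the $A_0$ inner product for $y$. The block $K=-\theta(1-\omega)NA_0$ is self-adjoint, with norm comparable to $\theta\|N\|$. The block from $(e,v)$ to $y$ has norm at most $C\theta\|N\|$, and the remaining blocks have norm at most $C$.

By Lemma~\ref{lem:la}(a), there is an eigenvalue of modulus greater than one when $\theta\|N\|\ge C_J$. It gives an exponentially growing solution on $\mathbb Z$. The component $e$ of this solution is nonzero, because $e$ determines $y$ and $v$. Lemma~\ref{lem:la}(b), applied to the recurrence for $e$ alone, shows that the method fails.
\end{proof}

\section{Results for Poisson's problem}\label{sec:poisson}

\subsection{Preliminaries}

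Fix integers $d\ge1$, $L\ge2$ and $0\le L_0<L/2$. For $q\ge2$, let
\[
\Omega=\{1,\dots,qL\}^d,\qquad A=\frac1{4d}\sum_{\nu=1}^d\Delta_\nu,\qquad\Delta=\operatorname{tridiag}(-1,2,-1),
\]
where a subscript $\nu$ means that a matrix acts in direction $\nu$. The $p=q^d$ processes are indexed by $s\in\{1,\dots,q\}^d$. Each owns a cube of $L^d$ unknowns. Its subdomain is this cube, enlarged by $L_0$ layers on each side and intersected with $\Omega$. Assumptions (A1) and (A2) hold, and constants now depend on $d,L,L_0,\omega,D$. The explicit eigenvalues of $A$ satisfy
\begin{equation}\label{eq:weyl}
\lambda_1\le Cq^{-2},\qquad\lambda_j\ge c\,j^{2/d}q^{-2}.
\end{equation}

We consider two Galerkin coarse solvers with one unknown per subdomain and $\widetilde P=P\otimes\dots\otimes P$. For the \emph{piecewise constant} space, which is the type used in the experiments of \cite{GM}, the columns of $P$ are the indicators of the $q$ intervals of length $L$. For the \emph{multilinear} space, they are the hat functions with nodes $L,2L,\dots,qL$ that vanish at $0$ and $qL+1$.

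Piecewise constants are known to under-correct smooth errors \cite{Braess}. We need the size of the remainder after this is taken into account.

\begin{lemma}\label{lem:ap}
For the multilinear space, $\|N-A^{-1}\|\le C$. For the piecewise constant space, $\|N-L^{-1}A^{-1}\|\le Cq$.
\end{lemma}

\begin{proof}
The matrices $\Delta_\nu$ commute and are positive definite, so $\|\Delta_\nu u\|\le C\|Au\|$.

Let $\mathcal I$ be piecewise linear interpolation at the coarse nodes. Solving a Dirichlet problem on each coarse interval gives $\|u-\mathcal I_\nu u\|\le C\|\Delta_\nu u\|$. Also, $\|\mathcal I\|\le C$. For the multilinear space, therefore,
\[
\langle(A^{-1}-N)Au,Au\rangle=\|u-\Pi u\|_A^2\le\|u-\mathcal I_1\cdots\mathcal I_du\|^2\le C\|Au\|^2 ,
\]
which proves the first bound.

For piecewise constants, $P\tr P=LI$, and $\widetilde\Delta=P\tr\Delta P$ is $\operatorname{tridiag}(-1,2,-1)$ of order $q$. Put $E=L^{-1}P\tr$ and $E'=L\widetilde\Delta^{-1}P\tr\Delta$. Then
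\[
\widetilde A=\frac{L^{d-1}}{4d}\sum_\nu\widetilde\Delta_\nu,\qquad\widetilde P\tr A=\frac{L^{d-2}}{4d}\sum_\nu\widetilde\Delta_\nu E'_\nu\prod_{\nu'\ne\nu}E_{\nu'} .
\]
Let $\bar u=\widetilde PE_1\cdots E_du$ be the function of cube averages of $u$. The two formulas give
\[
L\,NAu-\bar u=\widetilde P\sum_\nu\Bigl(\sum_{\nu'}\widetilde\Delta_{\nu'}\Bigr)^{-1}\widetilde\Delta_\nu\Bigl(\prod_{\nu'\ne\nu}E_{\nu'}\Bigr)(E'-E)_\nu u .
\]
Each $(\sum_{\nu'}\widetilde\Delta_{\nu'})^{-1}\widetilde\Delta_\nu$ has norm at most one. Hence
\[
\|L\,NAu-\bar u\|\le C\|(E'-E)\Delta^{-1}\|\,\|Au\| .
\]
Now $(E'-E)\Delta^{-1}=L\widetilde\Delta^{-1}P\tr-L^{-1}P\tr\Delta^{-1}$, and
\[
(\Delta^{-1})_{ij}=\min(i,j)-\frac{ij}{qL+1},\qquad L(\widetilde\Delta^{-1})_{sr}=\min(sL,rL)-\frac{sL\cdot rL}{qL+L}.
\]
These two numbers differ by at most $C$ when $i$ lies in the $s$th interval and $j$ in the $r$th. Thus $(E'-E)\Delta^{-1}$ is a $q\times qL$ matrix with bounded entries, and its norm is at most $Cq$. Finally, Poincar\'e's inequality on each cube and \eqref{eq:weyl} give $\|u-\bar u\|\le C\|u\|_A\le Cq\|Au\|$.
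\end{proof}

\subsection{Divergence with snapshots}

Suppose that the corrected values of left neighbors arrive late. The local solves then turn a smooth correction into a sawtooth, whose jumps across the faces have a common sign. The piecewise constant coarse problem sees only these jumps, and adds them up over $q$ subdomains. The next theorem shows that this amplification by $q$ produces an unstable eigenvalue. It is related to the classical requirement on the orders of multigrid transfer operators \cite{Hemker}.

\begin{theorem}\label{th:agg}
Consider the Poisson problem above with the piecewise constant coarse space, and let $0<\omega\le1$. There is a snapshot schedule with $D=1$ and period two whose error propagator $X$ over one period satisfies
\[
\rho(X)\ge c\,\theta q>1\qquad\text{whenever }C/q\le\theta\le1 .
\]
\end{theorem}

\begin{proof}
Let every process correct and update at every step, and let $\tau^k=b-Ax^k$. At even steps there are no delays. At odd steps, take $\delta_{s,0}(k)=k-1$, and take $\delta_{s,r}(k)=k-1$ if $r_1<s_1$ and $\delta_{s,r}(k)=k$ otherwise. Let $T_-$ keep the entries $T_{ij}$ with $s(j)_1<s(i)_1$.

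With $v^k=\chi^k-x^*$, we have
\[
v^0=(I-\theta\Pi)e^0,\qquad v^1=T_\omega v^0-\theta\Pi e^0,\qquad e^2=T_\omega v^1-\omega T_-(v^1-v^0).
\]
Therefore
\begin{equation}\label{eq:X}
X=X_0+\omega\theta\,T_-\Pi,\qquad X_0=(T_\omega^2+\omega^2T_-MA)(I-\theta\Pi)-\theta T_\omega\Pi .
\end{equation}
For any matrix $B$, one has $\|BA\|_A=\|A^{1/2}BA^{1/2}\|\le\|B\|$. Hence $\|X_0\|_A\le C$.

\emph{The compression of $T_-$ to $V$.}
For $u\in V$, let $u_s$ be its value on cube $s$. Extend all grid functions by zero outside $\Omega$, and let $\hat\nu$ be the unit vector in direction $\nu$. Then
\[
\|u\|_A^2=\frac{L^{d-1}}{4d}\sum_{s,\nu}(u_{s+\hat\nu}-u_s)^2 .
\]
Let $\nabla_su$ be the sum of the absolute jumps of $u$ between adjacent cubes $r$ with $|r-s|_\infty\le3$. For $u,v\in V$,
\begin{equation}\label{eq:faces}
4d\,\langle AT_-u,v\rangle=\sum_{s,\nu}(v_{s+\hat\nu}-v_s)\sum_{i}\bigl((T_-u)_{i+\hat\nu}-(T_-u)_i\bigr),
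\end{equation}
where the inner sum runs over the edges from cube $s$ to cube $s+\hat\nu$.

Let $t(i)$ be the probability that simple random walk from $i$ first leaves $\{1-L_0,\dots,L+L_0\}^d$ at a point whose first coordinate is at most $0$. On each cube $s\in\{2,\dots,q-1\}^d$, in local coordinates, $(T_-u)_i=t(i)u_s+O(\nabla_su)$. For a face between two such cubes, the inner sum in \eqref{eq:faces} is thus
\[
\alpha_\nu u_s+O(\nabla_su),\qquad\alpha_\nu=\sum_{i_\nu=1}t(i)-\sum_{i_\nu=L}t(i),
\]
with both sums over $i\in\{1,\dots,L\}^d$. The same expression holds for all other faces, since there every value of $u$ involved is itself $O(\nabla_su)$.

By symmetry, $\alpha_\nu=0$ for $\nu\ne1$. Let $\bar\imath$ be the reflection of $i$ in the plane $i_1=(L+1)/2$. The function $t(i)-t(\bar\imath)$ is harmonic and odd under this reflection. Its boundary values are nonnegative on the left half and equal $1$ on the left face. By the maximum principle it is positive on the left half, so $\alpha_1>0$.

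Define a skew-adjoint operator $K_0$ on $V$, with the $A$ inner product, by
\[
\langle AK_0u,v\rangle=\sum_su_s(v_{s+\hat1}-v_{s-\hat1}).
\]
Summation by parts gives $2\sum_su_s(v_{s+\hat1}-v_s)=\langle AK_0u,v\rangle+O(\|u\|_A\|v\|_A)$. Hence \eqref{eq:faces} yields
\begin{equation}\label{eq:skew}
\Bigl\|\Pi T_-|_V-\frac{\alpha_1}{8d}K_0\Bigr\|_A\le C .
\end{equation}

\emph{The spectrum of $K_0$.}
We have $\|K_0u\|_A\le C\|u\|$. By the min-max principle and \eqref{eq:weyl}, the $j$th largest singular value of $K_0$ is at most $Cq\,j^{-1/d}$. For a lower bound, take $u_s=\prod_\nu\sin\frac{\pi s_\nu}{q+1}$, and obtain $v$ by doubling the frequency of the first factor. Then $\|u\|_A\|v\|_A\le Cq^{d-2}$. Since $\int_0^1\sin(\pi x)\cos(2\pi x)\,dx\ne0$, a Riemann sum gives $|\langle AK_0u,v\rangle|\ge cq^{d-1}$ for large $q$. So $cq\le\|K_0\|_A\le Cq$, and at most $C$ eigenvalues of $K_0$ have modulus at least $\|K_0\|_A/2$.

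\emph{Conclusion.}
The hypothesis $C/q\le\theta\le1$ makes both $q$ and $\theta q$ large. Split $\mathbb R^n$ into $V$ and its $A$-orthogonal complement, and put $K=\omega\theta\alpha_1K_0/(8d)$. By \eqref{eq:X} and \eqref{eq:skew}, the blocks $B_{11},B_{12},B_{22}$ of $X$ in Lemma~\ref{lem:la}(a) have norm at most $C$. Since $\|T_-u\|_A\le C\|u\|\le Cq\|u\|_A$, the block $B_{21}$ has norm at most $C\theta q$. The lemma gives $\rho(X)\ge c\theta q$.
\end{proof}

\begin{remark}
The undamped convergence theorem for a replicated coarse problem \cite[Theorem 2]{GM} rests on $I-NA\ge0$. This inequality is false here, because $I-NA$ is nonzero and annihilates the vector of ones. There is thus no conflict with that theorem.
\end{remark}

\subsection{Scaling}

For each of the four methods in \eqref{eq:table}, let $k_*$ be the least integer with the following property: for some $\theta\in(0,1]$, one has $\|e^k\|\le\|e^0\|/2$ for all $k\ge k_*$, all initial guesses, and all schedules that the method admits.

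\begin{theorem}\label{th:table}
Consider the Poisson problem above, with $d,L,L_0,D$ and $\omega\in(0,1)$ fixed. For each of the four methods, with $\theta_*$ given by \eqref{eq:table}, the following statements hold.
\begin{itemize}
\item[\textup{(a)}] If $\theta\le c\theta_*$, then $\|e^k\|\le C\theta^{-1}(1-c\theta)^k\|e^0\|$ for all admitted schedules and all $k\ge0$.
\item[\textup{(b)}] If $C\theta_*\le\theta\le1$, then the method fails for an admitted schedule with $D=1$.
\item[\textup{(c)}] $c\,\theta_*^{-1}\le k_*\le C\,\theta_*^{-1}\log(2/\theta_*)$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) By Lemma~\ref{lem:ap}, condition \eqref{eq:ap} holds with $(\gamma,\eta)=(1,C)$ for the multilinear space and with $(\gamma,\eta)=(1/L,Cq)$ for the piecewise constant space. Also, $\|N\|\le\|A^{-1}\|\le Cq^2$. Now apply Theorem~\ref{th:conv}.

(b) If $\theta_*=1$, the assertion is empty. If $\theta_*=1/q$, it follows from Theorem~\ref{th:agg}. Without snapshots, the hypothesis makes $q$ large, and Lemma~\ref{lem:ap} gives $\rho(NA_0)\ge c\|N\|\ge cq^2$. Since $A^{-1}-N$ is positive semidefinite, the $j$th largest eigenvalue of $NA_0$ is at most $1/\lambda_j\le Cq^2j^{-2/d}$. So Theorem~\ref{th:nosnap}(b) applies with $J\le C$.

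(c) The upper bound follows from (a) with $\theta=c\theta_*$. By (b), any $\theta$ that qualifies in the definition of $k_*$ is less than $C\theta_*$. All four methods admit the synchronous schedule, and $\lambda_1\le C\theta_*$. Lemma~\ref{lem:slow} gives the lower bound.
\end{proof}

\subsection{Unrelaxed local solves}

The assumption $\omega<1$ cannot be removed from Theorems~\ref{th:conv} and~\ref{th:table}.

\begin{theorem}
Consider the Poisson problem above with $\omega=1$, no overlap \textup{(}$L_0=0$\textup{)}, and either coarse space. If $Cp^{-2/d}\le\theta\le1$, the method fails for a snapshot schedule with $D=1$.
\end{theorem}

\begin{proof}
Let every process correct and update at every step, with $\tau^k=b-Ax^k$ and $\delta_{s,r}(k)=\delta_{s,0}(k)=k-1$. Then $e^{k+1}=T(e^{k-1}-\theta\Pi e^{k-2})$. There is a solution proportional to $(-\varrho)^k$ whenever $\varrho^2$ is an eigenvalue of $T(I+\theta\Pi/\varrho)$.

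Without overlap, $T=I-A_0^{-1}A$ is self-adjoint in the $A$ inner product. For $\varrho\ge1$, the largest eigenvalue of $T(I+\theta\Pi/\varrho)$ is therefore
\[
\Lambda(\varrho)=\max_{v\ne0}\frac{\langle ATv,v\rangle}{\langle A(I+\theta\Pi/\varrho)^{-1}v,v\rangle},
\]
a continuous and bounded function of $\varrho$.

Let $Av=\lambda_1v$ with $\|v\|_A=1$. Then $\langle ATv,v\rangle\ge1-C\lambda_1$, and Lemma~\ref{lem:ap} gives $\langle A\Pi v,v\rangle\ge c$ for large $q$. Since $(I+\theta\Pi)^{-1}=I-\frac{\theta}{1+\theta}\Pi$, we obtain
\[
\Lambda(1)\ge\frac{1-C\lambda_1}{1-c\theta}>1 .
\]
Hence $\Lambda(\varrho)=\varrho^2$ for some $\varrho>1$, and Lemma~\ref{lem:la}(b) applies.
\end{proof}

\section{Implementation aspects}\label{sec:impl}

\subsection{Assembly of the coarse right-hand side}

Theorem~\ref{th:conv} uses only one property of a snapshot: all rows of the residual see the same version of each block of $x$. This can be obtained without a separate communication phase, by assembling by columns:
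\[
\widetilde R\tau=\widetilde Rb-\sum_r\bigl(\widetilde RA{R^{(r)}}\tr W^{(r)}\bigr)R^{(r)}x .
\]
The $r$th term involves only unknowns owned by process $r$. The sum is thus a snapshot residual, whenever each term is evaluated. The additive method of \cite{Glusa} forms its coarse right-hand side in this way. For the multiplicative method, \eqref{eq:table} measures what is lost by assembling rows instead, without a snapshot.

\subsection{Repeated corrections}

Using each coarse solution only once, that is, taking $\zeta=1$, does not improve the thresholds when $D\ge2$. The schedule of Theorem~\ref{th:nosnap} already does so. In Theorem~\ref{th:agg}, make the even steps idle, with $S_k=\emptyset$ and $\beta_s(k)=0$. Each coarse solution is then used at most once, and
\[
X=T_\omega(I-\theta\Pi)+\omega\theta\,T_-\Pi .
\]
The rest of that proof is unchanged. In the other direction, Theorem~\ref{th:conv} holds for every pattern of repetitions allowed by (A3), however unevenly it is distributed among the processes.

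\section{Conclusion}\label{sec:concl}

For Poisson's problem with cubic subdomains of fixed size, bounded delays and under-relaxed local solves, the snapshot changes the worst-case order of the iteration count. Up to logarithms, it lowers $p^{2/d}$ to $p^{1/d}$ with a piecewise constant coarse space, and to a constant with a multilinear one.

These statements are asymptotic in $p$ and concern the worst schedule, so they are compatible with the successful undamped runs reported in \cite{GM}. Our constants are not explicit, and the proofs give a poor dependence on the delay bound and the subdomain size. We have not determined the threshold with snapshots for non-cubic aggregates, nor for unrelaxed local solves with overlap.

\end{document}
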